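# Random Memories and Activated Dynamics on the Fold Line of Non-reciprocal Hopfield Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A two-memory Hopfield network with non-reciprocal coupling passes from retrieval to cycling at a fold line, where noise has been predicted to drive a rotation with period of order $N^{1/3}$. We ask whether this behavior survives when the memories are drawn at random, and prove that it does not. At every point of the fold line other than the cusp, we find the sharp asymptotics of the period of the Glauber dynamics, provided that the overlap of the memories and the distance to the line are $o(N^{-4/9})$. Orthogonal memories give the exponent $1/3$. Independent unbiased memories freeze the network for a time $\exp[(A+o(1))|Z|^{3/2}N^{1/4}]$, with $Z$ asymptotically standard normal, while the frequency averaged over memories scales as $N^{-1/2}$. The exponent $1/3$ also fails for any fixed number of random memories and any coupling matrix in zero field, if the mean field flow has a ring of non-degenerate folds and the network starts on it.

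---

**Contents:** 1 Introduction · 2 Cyclic networks with overlapping memories · 3 Critical Dynamics · 4 Master Equation near a fold · 5 Glauber Dynamics on the ring · 6 Conclusions

---

## 1 Introduction

In the Hopfield model [1], $N$ Ising spins store binary patterns as attractors. Asymmetric couplings make the network step from one pattern to another [2]. A minimal example has two memories $\xi^1,\xi^2\in\{\pm1\}^N$ and

$$
J_{ij}=\frac{\lambda_+}{N}(\xi^1_i\xi^1_j+\xi^2_i\xi^2_j)+\frac{\lambda_-}{N}(\xi^1_i\xi^2_j-\xi^2_i\xi^1_j). \tag{1}
$$

Xue, Maghrebi, Mias and Piermarocchi [3] found that its limit cycle phase is bounded by a Hopf line and a fold line. The same mean field diagram occurs in the non-reciprocal Ising model [4]. On the fold line, four saddle-node bifurcations happen at once and noise carries the network through them. A Langevin argument and simulations in [3] give a period of order $N^\zeta$ with $\zeta=1/3$, in a critical window of width $N^{-2/3}$.

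The mean field equations of [3] correspond to orthogonal memories. Hopfield memories, however, are usually random. Their overlap

$$
q=\frac1N\sum_i\xi^1_i\xi^2_i
$$

is then of order $N^{-1/2}$, which is invisible in the phase diagram but much larger than the critical window. What does a network with random memories do on the fold line?

Several earlier works bear on this question. Castellanos, Coolen and Viana [5] computed the frozen $N^{-1/2}$ correction to the mean field flow within a linear noise theory. They also studied escapes driven by finite-size effects in an asymmetric two-pattern network, which is the closest precedent we know. The comparison of $N^{-1/2}$ with $N^{-2/3}$ is a Harris-type argument, made by Sarlat et al. [6] for the mode-coupling transition. Disorder is rigorously known to change the fluctuations at the continuous transitions of the Hopfield model [7] and the random field Curie–Weiss model [8], where a time scale $N^{1/4}$ appears. Sharp metastable times are known for reversible Hopfield dynamics with finitely many patterns [9]. Passage of a one-dimensional diffusion through a fold, including the Airy formula used below, is classical [10–12]. These results do not determine the long-time behavior of the non-reversible spin system at a fold, where the stationary measure is unknown and the barriers are created by the disorder itself.

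Here, we answer the question for the microscopic dynamics, at every fixed $\beta\lambda_+>1$. We obtain one formula for the period that covers noise-driven, deterministic and activated passages. It shows that an overlap of either sign opens two of the four folds and closes the other two. This resembles the effect of a static drive noted in [3], except that here the perturbation is supplied by the memories. On the fold line, a random network therefore freezes with probability tending to one, and the sign of $q$ selects the memory in which it does so. We also prove an identity showing that pattern disorder is relevant at every non-degenerate fold of every zero-field Hopfield network with a fixed number of unbiased memories.

In Sect. 2, we establish the global phase portrait on the fold line. Sect. 3 states the results on critical dynamics. Sect. 4 analyzes the passage through one fold, and Sect. 5 joins the passages together to complete the proofs. We conclude in Sect. 6.

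## 2 Cyclic networks with overlapping memories

Spin $i$ flips at rate $\frac12(1-\sigma_i\tanh\beta\sum_{j\ne i}J_{ij}\sigma_j)$. Let $m_1=N^{-1}\sum_i\xi^1_i\sigma_i$ and $m_2=N^{-1}\sum_i\xi^2_i\sigma_i$, and put

$$
a=\beta\lambda_+,\quad b=\beta\lambda_->0,\quad x=m_1+m_2,\quad y=m_1-m_2,\quad u=ax-by,\quad v=bx+ay .
$$

The variable $x$ involves only the sites where the memories agree, and $y$ only those where they differ. The pair $\mathbf x=(x,y)$ is an irreducible Markov chain. Its jumps $x\to x\pm4/N$ and $y\to y\pm4/N$ have rates

$$
\tfrac N8(1+q\mp x)(1\pm\tanh u)+O(1),\qquad \tfrac N8(1-q\mp y)(1\pm\tanh v)+O(1), \tag{2}
$$

where the $O(1)$ terms come from excluding self-interaction. The mean field flow $\dot{\mathbf x}=F(\mathbf x)$ is

$$
\dot x=-x+(1+q)\tanh u,\qquad \dot y=-y+(1-q)\tanh v. \tag{3}
$$

The rotation $R(x,y)=(-y,x)$ maps this system to the one with overlap $-q$.

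### 2.1 Mean field solution

We call an equilibrium of a smooth field $F$ a *fold* if its Jacobian has a simple zero eigenvalue, all other eigenvalues have negative real part, and the left and right null vectors can be normalized so that

$$
\ell\cdot\mathbf r=1,\qquad \tfrac12\,\ell\cdot F''(\mathbf r,\mathbf r)=1. \tag{4}
$$

A fold has exactly one outgoing orbit, which leaves along $\mathbf r$. A *ring* is a cyclic list of at least two distinct folds $P_j$ such that the outgoing orbit of $P_j$ converges to $P_{j+1}$ and is not in its strong stable manifold.

**Theorem 1.** *Let $a>1$ and $q=0$. There is $b_c(a)>0$ such that (3) has eight nonzero equilibria for $0<b<b_c$, four for $b=b_c$, and none for $b>b_c$. At $b=b_c$ they form a ring $P_j=R^jP_0$, with $P_0=(x_*,y_*)$ in the first quadrant. At this value of $b$, every orbit except the origin converges to one of the $P_j$.*

*Proof.* **Equilibria.** Let $G(x)=\operatorname{artanh}x-ax$, with positive zero $y_0$. Equilibria solve $G(x)=-by$ and $G(y)=bx$. Only the origin lies on an axis, so by symmetry we may take $x,y>0$. The second equation gives $y=Y(x)>y_0$, with $Y$ increasing and concave. The first becomes

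$$
H(x):=G(x)+bY(x)=0,\qquad 0<x<1 .
$$

We have $Y'''=b^3(3G''^2-G'G''')/G'^5$, evaluated at $y=Y(x)$. There $0<G'<y^2/(1-y^2)$, so

$$
G'G'''<\frac{y^2(2+6y^2)}{(1-y^2)^4}<\frac{12y^2}{(1-y^2)^4}=3G''^2 .
$$

Since $G'''>0$, it follows that $H'''>0$. Thus $H$ has at most three zeros, counted with multiplicity. It is positive at both ends, so it has none or two.

The minimum of $H$ is continuous and strictly increasing in $b$, negative for small $b$ and positive for large $b$. This defines $b_c$ and gives the count. From now on $b=b_c$, and $H$ has a double zero $x_*<y_0$ with $c_*:=H''(x_*)/2>0$.

Put $k_*=Y'(x_*)$, $\chi_1=(1-x_*^2)^{-1}$ and $\chi_2=(1-y_*^2)^{-1}$. Then $G'(x_*)=-bk_*$ and $G'(y_*)=b/k_*$. The Jacobian at $P_0$ is

$$
\begin{pmatrix} bk_*/\chi_1&-b/\chi_1\\ b/\chi_2&-b/(k_*\chi_2)\end{pmatrix}.
$$

Its null vectors are $\mathbf r_0=(1,k_*)$ and $\ell_0=(\chi_1,-k_*\chi_2)$. Its trace has the sign of $-n_*$, where $n_*=\ell_0\cdot\mathbf r_0$. Differentiation gives

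$$
\tfrac12\ell_0\cdot F''(\mathbf r_0,\mathbf r_0)=-(x_*\chi_1^2-k_*^3y_*\chi_2^2)=-c_* .
$$

**A trapping region.** In the variables $(u,v)$ the flow reads

$$
\dot u=-G(\tanh u)-b\tanh v,\qquad \dot v=-G(\tanh v)+b\tanh u .
$$

All forward orbits are bounded. With $u_0=\operatorname{artanh}y_0$, the point $P_0$ has coordinates $0<u_*<u_0<v_*$. Define

$$
p_1=u-u_*,\qquad p_2=v_*u-u_*v,\qquad \mathcal K=\{p_1\ge0,\ p_2\ge0,\ v\ge0\}.
$$

On the side $v=0$ we have $\dot v>0$. On the side $p_1=0$ we have $\dot p_1=b(\tanh v_*-\tanh v)$. On the side $p_2=0$, at the point $t(u_*,v_*)$,

$$
\dot p_2=(a^2+b^2)x_*y_*\left[\frac{\tanh tu_*}{\tanh u_*}-\frac{\tanh tv_*}{\tanh v_*}\right].
$$

Because $2u/\sinh 2u$ is strictly decreasing, the bracket is positive for $t>1$ and has positive derivative at $t=1$. Hence $\mathcal K$ is forward invariant, and the Jacobian at $P_0$ has positive off-diagonal entries in the coordinates $(p_1,p_2)$.

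In these coordinates $\mathbf r_0=(\chi_1,(a^2+b^2)(y_*-k_*x_*))$. Both components are positive, since $Y$ is concave and $Y(0)>0$. Both diagonal entries of the Jacobian must then be negative. So $n_*>0$, and $P_0$ is a fold with

$$
\mathbf r=-(n_*/c_*)\,\mathbf r_0,\qquad \ell=-(c_*/n_*^2)\,\ell_0 . \tag{5}
$$

The strong stable direction is a column of the Jacobian, so its two components have opposite signs. No orbit in $\mathcal K\setminus\{P_0\}$ can therefore lie in the strong stable manifold.

**The outgoing orbit.** This orbit enters the strip $\{0<u<u_*,\ v\ge u_0\}$ with $\dot u<0$. It cannot leave through $v=u_0$, where $\dot v>0$. At a point of the strip with $\dot u=0$, the inequality $H(\tanh u)>0$ gives $\tanh v<Y(\tanh u)$, hence $\dot v>0$ and $\ddot u<0$. So $\dot u$ stays negative.

There is no equilibrium with $0\le u<u_*$ and $v\ge u_0$, so the orbit reaches $u=0$. It then lies in

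$$
\{v\ge u_0,\ -v\le u\le0\}\subset R\mathcal K , \tag{6}
$$

and in particular it is not homoclinic.

Each of the convex sets $\mathcal K$ and $\mathcal K'=\{u\ge0,\ v\ge u_0\}$ contains just one equilibrium, $P_0$, whose index is zero. Neither contains a periodic orbit. By the Poincaré–Bendixson theorem, an orbit that stays in either set converges to $P_0$. Applying this to $R\mathcal K$ shows that the $P_j$ form a ring.

**All other orbits.** The function $\Phi=\log\cosh u+\log\cosh v$ satisfies

$$
\dot\Phi=-G(\tanh u)\tanh u-G(\tanh v)\tanh v .
$$

On the square $|u|,|v|\le u_0$, this is nonnegative and vanishes at finitely many points. A nonzero orbit confined to the square would converge to a nonzero equilibrium in it, and there is none. After a rotation, the orbit thus has a point with $v\ge\max(|u|,u_0)$. From there it either stays in $\mathcal K'$ or meets the set (6). ∎

### 2.2 Near the fold line

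Let $\epsilon=b-b_c(a)$. To leading order, the slow coordinate $s$ at $P_j$ obeys $\dot s=\mu_j+s^2$, with noise of variance $2D/N$ per unit time. At $P_0$ we have $\partial_bF=(-y_*/\chi_1,x_*/\chi_2)$ and $\partial_qF=(x_*,-y_*)$. Projecting these vectors and the jumps (2) on $\ell$, and using $R$, we obtain

$$
\mu_j=\alpha\left(\epsilon-(-1)^j\kappa q\right), \tag{7}
$$

$$
\alpha=\frac{c_*(y_*+k_*x_*)}{n_*^2},\qquad 
\kappa=\frac{x_*\chi_1+k_*y_*\chi_2}{y_*+k_*x_*},\qquad 
D=\frac{2c_*^2(\chi_1+k_*^2\chi_2)}{n_*^4}.
$$

All three constants are positive for every $a>1$.

## 3 Critical Dynamics

We fix $a>1$. Brackets denote averages over the dynamics, and $\mathbb E$ denotes averages over memories. As in [3], we use $z=m_1-im_2$. At $P_j$ it equals $i^jz_0$, where $|z_0|^2=\rho_0^2=(x_*^2+y_*^2)/2$. The first memory dominates at $\pm z_0$ and the second at $\pm iz_0$. The stationary autocorrelation is $C_N(\tau)=\langle z(\tau)\bar z(0)\rangle$.

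To define the period, fix sufficiently small balls $B_j$ around the $P_j$, indexed cyclically. Let $t_0$ be the first visit to $B_0$, and $t_{j+1}$ the first visit to $B_{j+1}$ after $t_j$. A *tour* is one full round of these visits. The period is

$$
\Pi_N=\lim_{n\to\infty}\langle t_{4n}\rangle/n
$$

for the stationary chain.

### 3.1 Scaling functions

For real $\nu$, let $Q_\nu$ be the measure on intervals of length $r>0$ and midpoint $\bar X\in\mathbb R$ with density $\exp(-\nu r-r\bar X^2-r^3/12)$. Its mass is

$$
\mathcal T(\nu)=\sqrt\pi\int_0^\infty e^{-\nu r-r^3/12}\frac{dr}{\sqrt r}=\pi^2\left[\mathrm{Ai}^2(-\nu)+\mathrm{Bi}^2(-\nu)\right].
$$

This is the mean time that the diffusion $dX=(\nu+X^2)dt+\sqrt2\,dW$ takes to go from $-\infty$ to $+\infty$ [10–12]. Let $\Theta_\nu$ be that time divided by its mean. The usual iterative solution of the backward equation, recalled in (15), gives

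$$
\langle e^{-\theta\Theta_\nu}\rangle=\frac1{\Psi_\nu(\theta)},\qquad \Psi_\nu(\theta)=\sum_{k\ge0}\frac{\theta^k}{k!}\,d_k(\nu).
$$

Here $d_k(\nu)$ is the probability that $k$ independent intervals with law $Q_\nu/\mathcal T(\nu)$ are disjoint.

We record some consequences of Laplace's method. Given $r$, the midpoint is centered normal with variance $1/(2r)$. As $\nu\to+\infty$, the variable $\nu r$ tends to a Gamma variable of shape $1/2$, so $d_k\to1$. As $\nu\to-\infty$, we have $r\sim2\sqrt{|\nu|}$ and $\bar X\to0$ in probability, so $d_k\to0$ for $k\ge2$. Thus $\Theta_\nu$ extends continuously in law to $\Theta_{+\infty}=1$ and to a unit exponential variable $\Theta_{-\infty}$. Moreover,

$$
\mathcal T(\nu)\sim\frac{\pi}{\sqrt\nu}\quad(\nu\to+\infty),\qquad 
\mathcal T(\nu)\sim\frac{\pi}{\sqrt{|\nu|}}\,e^{\frac43|\nu|^{3/2}}\quad(\nu\to-\infty), \tag{8}
$$

$$
1/\mathcal T(\nu)+|(\log\mathcal T)'(\nu)|\le C(1+|\nu|)^{1/2}. \tag{9}
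$$

The endpoints of the random interval, divided by $(1+|\nu|)^{1/2}$, are tight uniformly in $\nu$.

### 3.2 Fixed overlap

**Theorem 2.** *Suppose that $|\epsilon|+|q|=o(N^{-4/9})$. Put $h=(D/N)^{1/3}$ and $T_j=h^{-1}\mathcal T(\mu_j/h^2)$. Then*

$$
\Pi_N\sim\frac2h\left[\mathcal T\!\left(\frac{\alpha(\epsilon-\kappa q)}{h^2}\right)+\mathcal T\!\left(\frac{\alpha(\epsilon+\kappa q)}{h^2}\right)\right]. \tag{10}
$$

*Suppose also that $\mu_j/h^2\to\nu_j\in[-\infty,\infty]$ and $T_j/\Pi_N\to f_j$. Consider the cyclic process that holds the value $i^jz_0$ for a time $f_j\Theta_{\nu_j}$, with all holding times independent. The stationary law of $z$ converges to $\sum_jf_j\delta_{i^jz_0}$, and $C_N(\tau\Pi_N)$ converges locally uniformly to the stationary autocorrelation of this process.*

For orthogonal memories on the fold line, this proves the exponent $\zeta=1/3$ of [3]. It also identifies the scaling function that was computed there numerically. The generating function of a stationary renewal process gives $C_N(\tau T_0)\to\rho_0^2\tilde C(\tau)$, where

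$$
\int_0^\infty e^{-\theta\tau}\tilde C(\tau)\,d\tau=\frac1\theta+\frac{(i-1)(\Psi_0(\theta)-1)}{\theta^2(\Psi_0(\theta)-i)} .
$$

### 3.3 Random memories

Now let all bits of the memories be independent and unbiased. Then $Z_N=\sqrt N q$ converges in law to a standard normal variable. We write $\simeq$ when a ratio tends to one in probability on the event under discussion, and set

$$
A=\frac{4(\alpha\kappa)^{3/2}}{3D}.
$$

**Theorem 3.** *Let $\epsilon=\kappa g/\sqrt N$, with $g\in\mathbb R$ fixed.*

*(a) The period satisfies*

$$
\Pi_N\simeq\frac{2\pi N^{1/4}}{\sqrt{\alpha\kappa}}\times
\begin{cases}
(g-Z_N)^{-1/2}+(g+Z_N)^{-1/2}, & |Z_N|<g,\\[4pt]
(|Z_N|-g)^{-1/2}\exp\!\left[AN^{1/4}(|Z_N|-g)^{3/2}\right], & |Z_N|>g .
\end{cases}
$$

*(b) On the fold line, $g=0$, the following limits hold in probability. The stationary law of $z$ concentrates on $\pm z_0$ if $q>0$ and on $\pm iz_0$ if $q<0$. The autocorrelation loses its oscillations: $C_N(\tau\Pi_N)\to\rho_0^2e^{-4\tau}$.*

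*(c) On the fold line, for every $t>0$,*

$$
\mathbb E\,C_N\!\left(e^{tN^{1/4}}\right)\longrightarrow\rho_0^2\,\operatorname{erfc}\!\left(\frac{(t/A)^{2/3}}{\sqrt2}\right).
$$

*(d) On the fold line, the mean frequency is*

$$
\mathbb E\,\Pi_N^{-1}\sim\frac{D}{2\alpha\kappa\sqrt{2\pi N}}\int_{-\infty}^{\infty}\frac{d\nu}{\mathcal T(\nu)+\mathcal T(-\nu)} .
$$

The scaling variable $\tau/N^{1/3}$ is thus replaced by $(\log\tau)/N^{1/4}$. The transition is spread over a window of width $N^{-1/2}$, in which a limiting fraction $\operatorname{erf}(\max(g,0)/\sqrt2)$ of the samples cycle without activation. The mean in (d) comes from a fraction of order $N^{-1/6}$ of the samples, whose memories happen to be almost orthogonal.

At the value $a=1.25$ simulated in [3], we find $b_c\approx0.1025$, $\alpha\approx0.36$, $\kappa\approx0.89$, $D\approx0.52$ and $A\approx0.47$. For $N=5\times10^4$, an overlap of one standard deviation multiplies the right side of (10) by roughly $200$.

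### 3.4 More than two memories

Fix $p$ and a real $p\times p$ matrix $\mathsf A$. Let $\beta J_{ij}=N^{-1}\xi_i\cdot\mathsf A\xi_j$, with $\xi_i$ independent and uniform on $\{\pm1\}^p$. The mean field flow of the magnetizations is

$$
\dot{\mathbf m}=-\mathbf m+\mathbb E\left[\xi\tanh(\xi\cdot\mathsf A\mathbf m)\right]. \tag{11}
$$

For a fold $P_j$ of (11), with left null vector $\ell_j$ normalized by (4), define

$$
\phi_j(\xi)=(\ell_j\cdot\xi)\tanh(\xi\cdot\mathsf AP_j),\qquad 
D_j=\mathbb E\left[(\ell_j\cdot\xi)^2\operatorname{sech}^2(\xi\cdot\mathsf AP_j)\right],
$$

$$
\mathcal G_j=N^{-1/2}\sum_i\left(\phi_j(\xi_i)-\mathbb E\phi_j\right).
$$

The Markov variables are now the subnetwork magnetizations $x_\xi=N^{-1}\sum_{i:\xi_i=\xi}\sigma_i$. We define tours using small balls around the points $x_\xi=2^{-p}\tanh(\xi\cdot\mathsf AP_j)$.

**Theorem 4.** *At every fold of (11), the function $\phi_j$ is non-constant. Hence $\mathcal G_j$ has a centered Gaussian limit with positive variance.*

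*Suppose that the $P_j$ form a ring. Start the spins independently with means $\tanh(\xi_i\cdot\mathsf AP_{-1})$, and let $\tau_N$ be the duration of the first tour. If all $\mathcal G_j>0$, then*

$$
\tau_N\simeq\pi N^{1/4}\sum_j\mathcal G_j^{-1/2}.
$$

*This event has limiting probability at most $1/2$. If some $\mathcal G_j<0$, then*

$$
\log\tau_N\simeq N^{1/4}\max_{j:\,\mathcal G_j<0}\frac{4|\mathcal G_j|^{3/2}}{3D_j}.
$$

In particular, no choice of $\mathsf A$ gives a ring whose typical tour time is of order $N^{1/3}$. The couplings (1) are an extreme case: by (7), $\mathcal G_0+\mathcal G_1=0$, so the first alternative never occurs.

## 4 Master Equation near a fold

We work with a chain in a bounded subset of $\mathbb R^d$. It has finitely many jumps $e_i(\eta)/N$, with rates $N\omega_i(\mathbf x,\eta)+O(1)$. The functions $e_i$ and $\omega_i$ are smooth, and the parameter satisfies $|\eta|=o(N^{-4/9})$. Let $\mathcal L$ be the backward generator and $F_\eta=\sum_i\omega_ie_i$ the drift.

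Assume that $F_0$ has a ring. At one of its folds $P$, put

$$
\mu=\ell\cdot\partial_\eta F(P)\,\eta,\qquad D=\tfrac12\sum_i\omega_i(P,0)\,(\ell\cdot e_i(0))^2,
$$

and assume that $D>0$ at each fold. We use the scales

$$
h=(D/N)^{1/3},\qquad L=N^{-2/9},\qquad\Lambda=L/h,\qquad\nu=\mu/h^2,\qquad T=\mathcal T(\nu)/h .
$$

Since $|\mu|=o(L^2)$, Eqs. (8) and (9) give

$$
\Lambda\asymp h^{-1/3},\qquad 1+|\nu|=o(\Lambda^2),\qquad 1/L=o(T),\qquad\log T=o(N^{1/3}). \tag{12}
$$

Below, $c$ and $C$ are positive constants independent of $N$.

### 4.1 Local coordinates

We use the center manifold reduction theorem in its smooth form [13, Ch. 5]. For each finite $k$, there are coordinates $(s,w)$ near $P$, of class $C^k$ jointly in $(\mathbf x,\eta)$, in which the flow is

$$
\dot s=f(s,\eta),\qquad\dot w=\mathsf B(s,w,\eta)\,w ,
$$

with $\mathsf B(0,0,0)$ a stable matrix. We take $k$ large, normalize $\nabla s=\ell$ at $(P,0)$, and choose a norm for which $|w(t)|\le e^{-ct}|w(0)|$ along the flow.

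The diffusion coefficient $\frac12\sum_i\omega_i(\nabla s\cdot e_i)^2$ has the form $D[1+c_1s+O(s^2+|w|+|\eta|)]$. Replacing $s$ by $s-c_1s^2/4$ removes the linear term. We then translate $s$ by $O(\eta)$ so that $\partial_sf(0,\eta)=0$. This gives

$$
f=f(0,\eta)+s^2+\gamma s^3+O(|\eta|s^2+s^4),\qquad f(0,\eta)=\mu+O(\eta^2).
$$

Replacing $\mu$ by $f(0,\eta)$ changes $\nu$ by $o(N^{-2/9})$. By (9), it changes $T$ by a factor $1+o(1)$. We make this replacement in the rest of the section.

Choose a small fixed box $\mathcal B=\{|s|<s_0,\ |w|<w_0\}$ at each fold. The set of points that converge to the next fold outside its strong stable manifold is open and contains the outgoing orbit. We choose $w_0$ so small that, for $\eta=0$, it contains the closed exit face $\{s=s_0,\ |w|\le w_0\}$. Inside the box, define

$$
\begin{aligned}
\mathcal W&=\{-2L<s<L,\ |w|<2h\},\\
\mathcal W'&=\{-L\le s<L,\ |w|\le h\},\\
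\mathcal E&=\{-L\le s\le-L/2,\ |w|\le h\}.
\end{aligned}
$$

The chain *passes* the fold when it first has $s\ge L$ in the box.

### 4.2 Motion between folds

**Lemma 5.** *The following hold with probability $1-o(1)$, uniformly in the starting point.*

*(i) From the half box $\frac12\mathcal B$, the chain passes the fold or reaches $\mathcal W'$ within time $5/L$, keeping to $\frac34\mathcal B$ until then.*

*(ii) From $\mathcal W'$, before time $e^{cN^{1/3}}$, it can leave $\mathcal W$ only by passing the fold.*

*(iii) From $\frac34\mathcal B\cap\{s\ge L\}$, it reaches the set $\mathcal E$ of the next fold within time $C/L$. Between entering the ball of that fold and reaching $\mathcal E$, it stays in that fold's box.*

*Proof.* We use the exponential martingale inequality [14]. A compensated jump martingale with jumps $O(1/N)$ and total rate $O(N)$ moves by more than $\delta\le1$ within time $t\ge1$ with probability at most $2e^{-cN\delta^2/t}$.

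First apply it on unit time intervals, with $\delta$ a small multiple of $h$. Gronwall's inequality and the contraction of $w$ give

$$
|w(t)|\le e^{-ct}|w(0)|+h/2
$$

while the chain is in the box. Next apply it to the martingale part of $s$, on blocks of length $5/L$ with $\delta=L/10$. Both $Nh^2$ and $NL^3$ are of order $N^{1/3}$. A union bound shows that all these estimates hold up to time $e^{cN^{1/3}}$ with probability $1-o(1)$.

Within a block, let $\tilde s$ be $s$ minus the martingale increment since the start of the block. Then $|s-\tilde s|\le L/10$. In the box,

$$
s^2/2-o(L^2)\le\mathcal Ls\le2s^2+o(L^2),
$$

so

$$
\tilde s^2/4\le d\tilde s/dt\le3\tilde s^2\qquad\text{whenever }|\tilde s|\ge L/2. \tag{13}
$$

Until the fold is passed, $s$ therefore stays at least $\min(s(0),-L/2)-L/10$ during the block, and ends the block at or above $-0.9L$. Since $1/L\gg\log N$, we also have $|w|\le h$ at the end of the block. This proves (i), and iteration proves (ii).

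For (iii), Eq. (13) carries the chain to the exit face within time $4/L$. By compactness, the flow of $F_0$ takes this face in a fixed time into a compact subset of $\frac14\mathcal B\cap\{s<0\}$ at the next fold. These orbits have $s<0$ whenever they are in that fold's box, since they converge to it outside its strong stable manifold. They therefore do not leave its half box after entering it. The chain follows them to within $o(1)$.

From there, by (13), the chain first has $s\ge-L$ after a time between $c/L$ and $5/L$. By then $|w|\le h$, so it is in $\mathcal E$. ∎

### 4.3 Passage time

**Proposition 6.** *Suppose that $\nu\to\nu_\infty\in[-\infty,\infty]$, and let $\tau$ be the time needed to pass the fold. Then $\tau/T$ is tight, uniformly over starting points in $\mathcal W'$. It converges in law to $\Theta_{\nu_\infty}$, uniformly over starting points in $\mathcal E$.*

*Proof.* Since $T$ can be stretched exponentially large, we need relative error bounds. We obtain them from sub- and supersolutions of the backward equation.

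**The generator.** Put $X=s/h$, $M(X)=1+|\nu|+X^2$ and $V(X)=\nu+X^2+\gamma hX^3$. On $\mathcal W$ we have $s^2+|w|+|\eta|=O(h)$, and the jumps of $X$ are $O(h^2)$. Taylor expansion gives, on $\mathcal W$,

$$
h^{-1}\mathcal L\psi(X)=[V+O(hM)]\psi'+[1+O(h)]\psi''+O(h^2)\sup_{|X'-X|\le Ch^2}|\psi'''(X')|. \tag{14}
$$

**Comparison functions.** Fix $\theta>0$ and let $\lambda=\theta/\mathcal T(\nu)$. By (9), $\lambda\le CM$. For a large constant $K$, define $\psi_\pm$ on $I=[-3\Lambda,3\Lambda]$ by

$$
\psi_\pm''+(V\pm KhM)\psi_\pm'=(1\mp Kh)\lambda\psi_\pm,\qquad\psi_\pm(-3\Lambda)=1,\quad\psi_\pm'(-3\Lambda)=0 .
$$

Let $U_\pm'=V\pm KhM$. Let $Q^\pm$ be the measure on intervals $(X',X'')\subset I$ with density $e^{U_\pm(X')-U_\pm(X'')}$. Integrating the equation twice and iterating gives

$$
\psi_\pm(X)=\sum_{k\ge0}\frac{[(1\mp Kh)\lambda]^k}{k!}\,(Q^\pm)^{\otimes k}\{\text{the $k$ intervals are disjoint and lie to the left of }X\}. \tag{15}
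$$

In particular, $\psi_\pm\ge1$ and $\psi_\pm'\ge0$.

Write $S=\lambda\psi_\pm+M\psi_\pm'$. The equation implies

$$
|\psi_\pm''|\le CS,\qquad|S'|+|\psi_\pm'''|\le CMS,
$$

with $C$ independent of $K$ once $Kh\le1$. Since $M\le Ch^{-2/3}$ on $I$, the function $S$ changes by a bounded factor over a distance $O(h^2)$. Equation (14) becomes

$$
h^{-1}\mathcal L\psi_\pm=\lambda\psi_\pm\mp KhS+O(hS).
$$

Fix $K$ larger than the constant in the error term. Up to the exit time $\tau'$ from $\mathcal W$, the process $e^{-\theta t/T}\psi_+(X_t)$ is then a supermartingale and $e^{-\theta t/T}\psi_-(X_t)$ is a submartingale.

**Their limits.** On intervals contained in $I$, the logarithm of $dQ^\pm/dQ_\nu$ equals

$$
-\gamma h\,r\bar X(\bar X^2+r^2/4)\mp Kh\,r(1+|\nu|+\bar X^2+r^2/12).
$$

Here $r,|\bar X|\le Ch^{-1/3}$, and $2hr^3|\bar X|\le h^{1/3}r\bar X^2+h^{5/3}r^5$. The logarithm is therefore bounded in absolute value by

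$$
\Delta=C\left[h^{1/3}r\bar X^2+hr(1+|\nu|+r^2)\right].
$$

Rescaling $\bar X$ and $r$ shows that

$$
\int e^{\Delta}\,dQ_\nu=(1+o(1))\,\mathcal T(\nu'),\qquad\nu'=\nu+O\big(h(1+|\nu|)\big).
$$

By (12), $h(1+|\nu|)^{3/2}\to0$, so (9) gives $\mathcal T(\nu')\sim\mathcal T(\nu)$. Hence $\int(e^\Delta-1)\,dQ_\nu=o(\mathcal T(\nu))$.

The tightness noted in Sect. 3.1, together with (12), shows that intervals not contained in $(-\Lambda/2,\Lambda/2)$ have $Q_\nu$-mass $o(\mathcal T(\nu))$. Thus $Q^\pm$ and $Q_\nu$ differ by $o(\mathcal T(\nu))$ in total variation. Dominated convergence in (15) yields

$$
\psi_\pm(-\Lambda/2)\to1,\qquad\psi_\pm(\Lambda)\to\Psi_{\nu_\infty}(\theta),\qquad\psi_\pm(3\Lambda)\to\Psi_{\nu_\infty}(\theta).
$$

**Optional stopping.** From any point of $\mathcal W'$, the submartingale gives

$$
\langle e^{-\theta\tau'/T}\rangle\ge\frac1{\psi_-(3\Lambda)}\longrightarrow\frac1{\Psi_{\nu_\infty}(\theta)}\ge e^{-\theta}.
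$$

Letting $\theta\to0$ shows that $\tau'/T$ is tight. By (12) and Lemma 5(ii), $\tau'=\tau$ with probability $1-o(1)$. From a point of $\mathcal E$, the supermartingale gives

$$
\langle e^{-\theta\tau'/T};\ \tau'=\tau\rangle\le\frac{\psi_+(-\Lambda/2)}{\psi_+(\Lambda)}\longrightarrow\frac1{\Psi_{\nu_\infty}(\theta)} .
$$

The Laplace transforms converge, which proves the proposition. ∎

## 5 Glauber Dynamics on the ring

Let $\Sigma=\sum_jT_j$, where $T_j$ is the time $T$ of the $j$th fold. Pass to a subsequence along which each rescaled parameter $\nu$ converges to some $\nu_j$, and $T_j/\Sigma\to f_j$.

Start the chain anywhere in $B_{-1}$. By Lemma 5 and Proposition 6, with probability $1-o(1)$ it passes that fold and then visits $\mathcal E_0,\mathcal E_1,\dots$ in order, for any fixed number of steps. Each time $t_j$ lies between the passage of fold $j-1$ and the arrival in $\mathcal E_j$. These transits last $O(1/L)=o(\Sigma)$. Between them, the chain is within $o(1)$ of the current fold.

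By the strong Markov property and the uniformity in Proposition 6, the successive passage times divided by $T_j$ converge jointly to independent variables $\Theta_{\nu_j}$. Consequently,

$$
\frac{\text{duration of the next tour}}{\Sigma}\ \Longrightarrow\ \sum_jf_j\Theta_{\nu_j}, \tag{16}
$$

uniformly in the starting point. From $\mathcal E_0$, the path with time rescaled by $\Sigma$ converges in law, in $L^1_{\rm loc}$, to the cyclic process with these holding times.

### 5.1 Proof of Theorem 2

We take $\eta=(\epsilon,q)$. To treat the stationary chain, we must control every initial state, including those near the origin.

In a small fixed ball around the origin, $\mathbf x\cdot F_\eta\ge c|\mathbf x|^2$, because $a>1$. The jump variance there is at least $c/N$, so $\mathcal L|\mathbf x|^2\ge c(|\mathbf x|^2+1/N)$. Put $n=N|\mathbf x|^2$. Using $\log(1+t)\ge t-t^2$ for small $|t|$, we find

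$$
\mathcal L\log(n+K)\ge c\,\frac{n+1}{n+K}-C\,\frac{n+1}{(n+K)^2}\ge\frac{c}{2K}
$$

for a large fixed $K$. The mean exit time from the ball is therefore $O(\log N)$.

Outside this ball, Theorem 1 and compactness show that the flow reaches one of the sets $\frac14\mathcal B$ in bounded time. With probability $1-o(1)$, the chain reaches the corresponding half box. Lemma 5 and Proposition 6 then give a constant $C$ such that, from any state, each $\mathcal E_j$ is reached within time $C\Sigma$ with probability at least $1/2$. By iteration, these hitting times have uniform exponential tails on the scale $\Sigma$.

Since $\mathcal E_j\subset B_j$, tour times divided by $\Sigma$ are uniformly integrable. Equation (16) gives $\langle t_{4n+4}-t_{4n}\rangle\sim\Sigma$, uniformly in $n\ge1$. Every subsequence has a further subsequence to which this argument applies, so (10) follows.

For the autocorrelation, let $\tau_N\to\tau$. By stationarity,

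$$
C_N(\tau_N\Pi_N)=\left\langle\frac1n\int_0^nz\big((t+\tau_N)\Pi_N\big)\,\bar z(t\Pi_N)\,dt\right\rangle .
$$

Shifting the integral to begin at the first visit to $\mathcal E_0$ changes this by $O(1/n)$, uniformly in $N$. Let $N\to\infty$, using the convergence of paths, and then let $n\to\infty$, using the ergodic theorem for the limiting regenerative process. This gives its stationary autocorrelation. The same argument, applied to continuous functions of $z$, gives the stationary law. ∎

### 5.2 Proof of Theorem 3

The variables $Z_N$ are tight, and their limit has no atoms. For (a)–(c) it therefore suffices to treat deterministic sequences $Z_N\to Z\notin\{0,g,-g\}$. By (7),

$$
\mu_j=\alpha\kappa N^{-1/2}\left(g-(-1)^jZ_N\right),
$$

so $\mu_j/h^2\to\pm\infty$. Inserting (8) in (10) proves (a).

Let $g=0$ and $Z>0$. Then $f_0=f_2=1/2$ and $\nu_0=\nu_2=-\infty$. The limit process switches between $z_0$ and $-z_0$ at rate $2$, and its autocorrelation is $\rho_0^2e^{-4\tau}$. For $Z<0$ the same holds with $\pm iz_0$. This proves (b).

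For (c), put $\tau_N=e^{tN^{1/4}}$. If $A|Z|^{3/2}>t$, then $\tau_N/\Pi_N\to0$, and Theorem 2 gives $C_N(\tau_N)\to\rho_0^2$. If $A|Z|^{3/2}<t$, then $\tau_N/\Pi_N\to\infty$. For fixed $n$ and large $N$, the Markov property gives

$$
|C_N(\tau_N)|\le C\max_{\mathbf x}\left|\langle z(n\Pi_N)\rangle_{\mathbf x}\right|.
$$

Except with probability $O(1/n)$, the chain reaches $\mathcal E_0$ before time $n\Pi_N/2$. From there it converges to the two-state process also at individual positive times, because the limiting switching times have no atoms. The upper limit of the right side is thus at most $C(n^{-1}+e^{-2n})$. Hence $C_N(\tau_N)\to0$, and averaging over $Z$ proves (c).

For (d), the total jump rate is at most $N$, so $\Pi_N^{-1}\le N$. By Hoeffding's inequality, samples with $|q|>N^{-1/2}\log N$ contribute $o(N^{-1/2})$. Equation (10) holds for every admissible sequence, so it holds uniformly over the remaining samples:

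$$
\Pi_N^{-1}\sim\frac{h}{2[\mathcal T(\nu)+\mathcal T(-\nu)]},\qquad\nu=\frac{\alpha\kappa q}{h^2}.
$$

The possible values of $\nu$ have spacing $2\alpha\kappa/(Nh^2)\to0$. Each has probability at most $C/\sqrt N$, and this probability is asymptotic to $\sqrt{2/(\pi N)}$ for bounded $\nu$. By (8), the summand decays faster than exponentially in $|\nu|$. The Riemann sum converges, and $Nh^3=D$ gives the stated constant. ∎

### 5.3 Proof of Theorem 4

Let $P$ be a fold of (11), and write $u_\xi=\xi\cdot\mathsf AP$. The equilibrium equation gives $\ell\cdot P=\mathbb E\phi$. Applying the Jacobian to the vector $P$ and pairing with $\ell$ gives

$$
\ell\cdot P=\mathbb E[(\ell\cdot\xi)\,u_\xi\operatorname{sech}^2u_\xi].
$$

Subtracting the two, we obtain

$$
\mathbb E\left[\phi(\xi)\left(1-\frac{2u_\xi}{\sinh2u_\xi}\right)\right]=0. \tag{17}
$$

If $\phi$ were a nonzero constant, every $u_\xi$ would be nonzero. The factor in parentheses would then be positive, contradicting (17). If $\phi$ vanished identically, we would have

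$$
\ell\cdot F''(\mathbf r,\mathbf r)=-2\,\mathbb E\left[\phi(\xi)\operatorname{sech}^2(u_\xi)\,(\xi\cdot\mathsf A\mathbf r)^2\right]=0,
$$

contradicting (4). So $\phi$ is non-constant.

Let $2^{-p}+\eta_\xi$ be the fraction of sites of type $\xi$, and $\mathbf m=\sum_\xi\xi x_\xi$. The variable $x_\xi$ jumps by $\pm2/N$ at rate

$$
\tfrac N4(2^{-p}+\eta_\xi\mp x_\xi)\left(1\pm\tanh(\xi\cdot\mathsf A\mathbf m)\right)+O(1).
$$

Its drift is $-x_\xi+(2^{-p}+\eta_\xi)\tanh(\xi\cdot\mathsf A\mathbf m)$. At $\eta=0$, this flow projects onto (11) and contracts the fibers of the projection at rate one.

Each fold therefore lifts to a fold, with additional eigenvalues $-1$ and left null vector $(\ell_j\cdot\xi)_\xi$. The outgoing orbits lift as well. Their projections do not converge exponentially, so the lifts avoid the strong stable manifolds. Hence the ring lifts to a ring, and Sect. 4 applies with diffusion constants $D_j>0$ and

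$$
\mu_j=\sum_\xi\eta_\xi\phi_j(\xi)=\mathcal G_j/\sqrt N .
$$

In probability, $\eta=O(N^{-1/2})$ and the initial state is within $o(1)$ of the lift of $P_{-1}$. Each $\mathcal G_j$ has a limit with no atom at zero. The two asymptotic formulas now follow from (16) and (8). Finally, the limiting probability that $\mathcal G_0>0$ is $1/2$, which gives the bound on the first alternative. ∎

## 6 Conclusions

The exponent $\zeta=1/3$ describes two-memory networks whose memories are orthogonal to within $O(N^{-2/3})$. Typical random memories miss this tolerance. On the fold line they produce barriers of order $N^{1/4}$, and the four-step oscillation becomes a rare switch between one memory and its negative. The Hopf line has no comparable shift, since the trace of the Jacobian of (3) at the origin is $2(a-1)$ for every $q$.

For two memories, the pseudoinverse rule [15] removes the effect. It replaces $(m_1,m_2)$ in the local fields by its image under the inverse of the overlap matrix. In the variables $x/(1+q)$ and $y/(1-q)$, the drift is then exactly (3) with $q=0$, while the jumps and rates depend smoothly on $q$. The proof of Theorem 2 applies with $\kappa$ replaced by zero, and the exponent $1/3$ is restored for random memories.

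Our results keep the number of memories fixed and exclude the cusp $a=1$. For more than two memories, the existence of a ring is a hypothesis on the couplings. It remains open how the freezing changes when the number of memories grows with $N$.
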